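# The Price of Internal Discrepancy in Contrastive Learning: Optimal Error Bounds and the Cost of the Mean Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) bound the downstream error of an InfoNCE representation by its contrastive loss and its internal discrepancy, the average distance from the mean positive representation to the class mean. We determine how far this bound can be improved. For $C$ balanced classes, $k$ negatives and norm bound $R\ge1$, their coefficient on the discrepancy is at least $R\max\{1,C/k\}$. When the two views have the same distribution, we prove that the optimal coefficient is $\sqrt{1+(R^2-\log C)_+}$, up to universal constants and for every $k$. We also find the optimal coefficient on the excess contrastive loss. A linear classifier built from trimmed class means attains both, and explicit examples show that no classifier, linear or not, improves either. Finally, we determine the optimal discrepancy coefficient for the usual mean classifier. When $C\ge e^{R^2}$, it is worse by a factor of order $R/\log(1+R)$.

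## 1 Introduction

Downstream guarantees for contrastive learning convert a small unsupervised loss into a small classification error. Saunshi et al. (2019) did this with the mean classifier, assuming that positive pairs are independent given the class. Later work examined the role of the number of negatives (Nozawa and Sato, 2021; Ash et al., 2022; Bao et al., 2022). In that model, the InfoNCE optimum for balanced classes is a simplex equiangular tight frame (ETF) for every $k$ (Awasthi et al., 2022). Nguyen et al. (2026) describe the optimum for imbalanced classes.

Without conditional independence, the loss alone does not control the error (Saunshi et al., 2022). Guarantees therefore involve a second quantity, such as graph expansion (HaoChen et al., 2021) or intra-class variance (Wang et al., 2022; Zhang et al., 2025). Wang et al. (2026) introduce the *internal discrepancy* $\mathrm{Disc}(f)$ and show that many earlier assumptions control it. They also show that it cannot be dropped, using an example with $\mathrm{Disc}(f)=R$. That example does not address small discrepancies, where the bound is meant to be used. **Three questions remain:**

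1. *How much classification error can a given internal discrepancy conceal?*
2. *How does the answer depend on the number of negatives, the number of classes and the temperature $1/R^2$?*
3. *Is anything lost by analyzing the mean classifier?*

Let $\epsilon$ be the amount by which the contrastive loss exceeds that of an ideal simplex ETF. We show that the best linear bound on the error is, up to a universal factor,
$$
\frac{C}{\min\{C,k,e^{R^2}\}}\;\epsilon\;+\;\sqrt{1+(R^2-\log C)_+}\;\,\mathrm{Disc}(f).
$$
Thus using few negatives raises the price of excess loss, but leaves the price of discrepancy unchanged. The latter is constant until $R^2$ reaches $\log C$, and is of order $R$ once $R^2\ge2\log C$. The temperature scale $1/\log C$ also appears in the class-collapse threshold of Lee et al. (2025) for a supervised contrastive objective.

The contributions are the following.

- We prove the displayed bound for a trimmed linear classifier. We do not assume label consistency, connectivity, or optimality of the representation.
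- We construct examples showing that neither coefficient can be improved by any classifier. The discrepancy coefficient remains optimal at exact global minimizers of InfoNCE.
- We find the optimal discrepancy coefficient of the mean classifier, which exceeds that of the trimmed classifier by an unbounded factor.

## 2 Preliminaries

**Notation.** We write $\lesssim$ and $\asymp$ for comparisons up to universal constants, and $t_\pm=\max\{\pm t,0\}$. Fix $C\ge2$, $k\ge1$ and $R\ge1$. The data space is split into classes $\mathcal X_1,\dots,\mathcal X_C$, each of probability $1/C$ under $\mathcal D$. The label of $x$ is $y$, and $\mathcal D^c$ is the distribution of class $c$. Put
$$
a=\frac C{C-1},\qquad \theta=e^{-aR^2},\qquad \nu=\frac1{C\theta},\qquad
\omega=\min\Big\{1,\frac kC,\nu\Big\},\qquad \Lambda=1+\log(1+\nu).
$$
Then $1\le\Lambda\le1+2R^2$. Since $R^2/(C-1)\le1+(R^2-\log C)_+$, we also have
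$$
\omega\asymp \frac{\min\{C,k,e^{R^2}\}}{C},\qquad \Lambda\asymp1+(R^2-\log C)_+ .
$$

**Contrastive Learning.** An *instance* consists of $\mathcal D$, a positive pair $(x,x^+)$ with both marginals equal to $\mathcal D$, and a representation $f$ of any finite dimension with $\|f\|\le R$. It is *label-consistent* if $x$ and $x^+$ have the same label almost surely. With independent negatives $x_i^-\sim\mathcal D$, the InfoNCE loss is
$$
L_{\rm con}(f)=\mathbb E\log\Big(1+\sum_{i=1}^k e^{f(x)^\top(f(x_i^-)-f(x^+))}\Big).
$$
Let $\bar f(x)=\mathbb E[f(x^+)\mid x]$, $\mu_c=\mathbb E_{\mathcal D^c}f$ and $\Delta(x)=\|\bar f(x)-\mu_y\|$. The internal discrepancy is $\mathrm{Disc}(f)=\mathbb E\,\Delta(x)$.

**The Benchmark Loss.** Let $\eta_1,\dots,\eta_C$ be unit vectors with pairwise inner products $-1/(C-1)$. On label-consistent data, the ETF representation $x\mapsto R\eta_y$ has loss
$$
L^*=\mathbb E\log\big(1+J+\theta(k-J)\big),\qquad J\sim\mathrm{Bin}(k,1/C).
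$$
The *excess loss* is $\epsilon(f)=(L_{\rm con}(f)-L^*)_+$. On label-consistent data, it vanishes for a population minimizer over any function class containing the ETF.

**Linear Probing.** Weights $(w_c)$ predict $\arg\max_c w_c^\top f(x)$. The mean classifier uses $w_c=\mu_c$ and has error $\mathrm{err}_{\rm mean}(f)$. We write $\mathrm{err}_{\rm lin}(f)$ for the infimal error over all weights, and $\mathrm{err}_{\rm any}(f)$ for the infimal error over all measurable functions of $f(x)$. All results hold for every tie-breaking rule.

**The Known Bound.** For balanced classes, the InfoNCE bound and classification-error corollary of Wang et al. (2026) give
$$
\mathrm{err}_{\rm mean}(f)\le\frac{L_{\rm con}(f)+R\,\mathrm{Disc}(f)-\mathbb E\log(1+J)}{\mathbb E\log\big(1+J'/(1+J)\big)},\tag{1}
$$
where $J$ and $J'$ count the negatives in two fixed classes. The denominator is at most $\min\{1,k/C\}$.

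Their results also give $L_{\rm con}(f)+R\,\mathrm{Disc}(f)\ge L^*$. If $C-1\ge e^{aR^2}$, Jensen's inequality given $J$ bounds the denominator by $L^*-\mathbb E\log(1+J)$. In that range, the right side of (1) is at least one for every $f$.

## 3 Optimal Discrepancy-Aware Error Bounds

We first define the classifier and bound its error, and then give matching examples. Proofs are in Appendix A.

### 3.1 The Trimmed Classifier

For a set $S$ of positive probability, let $w(S)=\mathbb E[f(x^+)\mid x\in S]$. Define the misalignment of $x$ as $A(x)=R^2-f(x)^\top\bar f(x)\in[0,2R^2]$.

**Definition 1 (Trimmed Classifier).** Let $r=6\sqrt\Lambda$ and
$$
G_c=\{x\in\mathcal X_c:\ A(x)+r\Delta(x)\le r^2\}.
$$
The trimmed classifier has $w_c=w(G_c)$ if $\mathcal D^c(G_c)\ge1/2$, and $w_c=w(\mathcal X_c)$ otherwise.

Views are averaged only when the weights are formed. Prediction is linear in a single view $f(x)$.

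**Theorem 2 (Upper Bound).** *In every instance, the error of the trimmed classifier is*
$$
\lesssim\ \frac{\epsilon(f)}{\omega}+\sqrt\Lambda\;\mathrm{Disc}(f).
$$

**Remark.** Suppose that the function class contains the ETF and that positives change the label with probability at most $\alpha$. Wang et al. (2026) show that, with high probability, the empirical minimizer satisfies $L_{\rm con}(\widehat f)\le L^*+\mathrm{Gen}_M+2R^2\alpha$, where $\mathrm{Gen}_M$ is their Rademacher generalization term. On that event,
$$
\mathrm{err}_{\rm lin}(\widehat f)\lesssim\frac{\mathrm{Gen}_M+R^2\alpha}{\omega}+\sqrt\Lambda\;\mathrm{Disc}(\widehat f).
$$

### 3.2 Matching Lower Bounds

**Theorem 3 (Lower Bound).** *Let $\gamma=1/2000$. Take an integer $1\le n\le C/2$ and a number $\sigma\in[(1+\nu)^{-\gamma},1]$, and put $p=\sigma n/C$. There are instances on finite data spaces of each of the following kinds.*

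*(i) The instance is label-consistent, $\mathrm{Disc}(f)=0$, $\epsilon(f)\lesssim\omega p$, and $\mathrm{err}_{\rm any}(f)\ge p$.*

*(ii) The instance is label-consistent, $\epsilon(f)=0$, $\mathrm{Disc}(f)\lesssim p/\sqrt\Lambda$, and $\mathrm{err}_{\rm any}(f)\ge p$.*

*(iii) The representation $f$ minimizes $L_{\rm con}$ over all representations of norm at most $R$ in all dimensions, $\epsilon(f)=0$, $\mathrm{Disc}(f)\lesssim1/\sqrt\Lambda$, and $\mathrm{err}_{\rm any}(f)\ge1/3$. Here positives may change the label.*

Both coefficients in Theorem 2 are therefore optimal for every $C$, $k$ and $R\ge1$. For example, with two classes and $R\to\infty$, a representation can have a lower loss than the ETF and discrepancy $O(1/R)$, yet be independent of the label.

**Remark.** The construction explains the square root. A representation can divert about $\Lambda$ of its squared norm from the class direction before negatives from other classes matter. We spend this amount on a nuisance feature whose correlation between views is of order $1/\Lambda$. The positive logit gains a constant over the same-class negatives, which pays for merging two classes. Meanwhile, $\bar f$ lies only about $\sqrt\Lambda/\Lambda$ from the class mean. That nuisance features can lower a contrastive loss is known from Chen et al. (2021) and Saunshi et al. (2022). The two theorems show that this use of them is extremal.

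**Corollary 4.** *Let $\epsilon,\delta\ge0$ and $b=\epsilon/\omega+\sqrt\Lambda\,\delta$. For a universal constant $K$, if $b\ge Ke^{-\gamma\Lambda}/C$, then*
$$
\sup\mathrm{err}_{\rm any}(f)\ \asymp\ \sup\mathrm{err}_{\rm lin}(f)\ \asymp\ \min\{1,b\}.
$$
*The suprema are over instances with $\epsilon(f)\le\epsilon$ and $\mathrm{Disc}(f)\le\delta$. The same holds over label-consistent instances.*

## 4 On the Cost of the Mean Classifier

The mean classifier is sensitive to outliers. A fraction $T/R^2$ of distant points adds only about $T/R$ to the discrepancy of a class, but lowers its logit by about $T$. The next theorem shows that this effect determines its worst case. Write $s=R^2/\Lambda$.

**Theorem 5.** *(i) In every label-consistent instance and for every $0<T\le R^2/2$,*
$$
\mathrm{err}_{\rm mean}(f)\lesssim e^T\Big(\frac{\epsilon(f)}\omega+\sqrt\Lambda\;\mathrm{Disc}(f)\Big)+\frac RT\,\mathrm{Disc}(f).
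$$
*In particular, if $\epsilon(f)=0$, then*
$$
\mathrm{err}_{\rm mean}(f)\lesssim\frac{R}{\log(2+s)}\,\mathrm{Disc}(f).
$$

*(ii) For every integer $1\le n\le C/2$, there is a label-consistent instance with*
$$
\epsilon(f)=0,\qquad \mathrm{Disc}(f)\lesssim\frac nC\cdot\frac{\log(2+s)}R,\qquad \mathrm{err}_{\rm mean}(f)\ge\frac{3n}{4C}.
$$

*(iii) For an arbitrary conditional law of $x^+$ given $x$, even one with $x^+\not\sim\mathcal D$,*
$$
\mathrm{err}_{\rm mean}(f)\lesssim\epsilon(f)/\omega+R\,\mathrm{Disc}(f).
$$

**Remark.** Part (iii) improves the order of (1) for balanced classes with no additional hypothesis. For label-consistent instances with $\epsilon(f)=0$, the coefficients of $\mathrm{Disc}(f)$ compare as follows.

| | $R^2\le\log C$ | $R^2\ge2\log C$ |
|---|---|---|
| Bound (1) | at least $R\max\{1,C/k\}$ | at least $R\max\{1,C/k\}$ |
| Mean classifier, optimal bound | $\asymp R/\log(1+R)$ | $\asymp R$ |
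| Best classifier, optimal bound | $\asymp1$ | $\asymp R$ |

## 5 Conclusion

For balanced classes, the price of internal discrepancy is $\sqrt{1+(R^2-\log C)_+}$, whatever the number of negatives. Trimmed class means attain this price, while ordinary class means in general do not. We have not optimized the universal constants. We also leave open imbalanced classes, the worst-case error below the threshold of Corollary 4, and the best coefficient when label consistency and unconstrained global optimality are imposed together.

## Appendix A. Proofs

### A.1 Elementary Estimates

Fix a label $y$ and independent uniform labels $y_1,\dots,y_k$. Let $\theta_i=1$ if $y_i=y$ and $\theta_i=\theta$ otherwise, and let $J=\#\{i:y_i=y\}$. Define
$$
N=1+\sum_{i\ge1}\theta_i,\qquad N'=2+\sum_{i\ge2}\theta_i,\qquad
q=\mathbb E\frac JN,\qquad q'=\mathbb E\frac{\theta(k-J)}N,\qquad \bar q=q+q'.
$$
Then $L^*=\mathbb E\log N$ and $\bar q=\mathbb E[1-1/N]$. Also put
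$$
L_1=\mathbb E\log(N-J),\qquad \bar\theta=\mathbb E\theta_i\le\theta(1+\nu)=\theta e^{\Lambda-1}.
$$

**Lemma 6.** *We have*
$$
\frac\omega4\le\frac{k}{C\,\mathbb EN'}\le q\le2\omega,\qquad aq'\ge \frac q\nu,\qquad 0\le L^*-L_1\le2\omega\Lambda .
$$

*Proof.* Conditioning on $y_1$ gives
$$
q=\frac kC\,\mathbb E\frac1{N'},\qquad aq'=k\theta\,\mathbb E\frac1{N'-1+\theta}\ge C\theta q .
$$
The lower bounds on $q$ follow from Jensen's inequality and $\mathbb EN'\le2+k/C+k\theta$.

Let $H=J/(N-J)$. The binomial identity $\mathbb E[Jg(k-J)]=\frac1{C-1}\mathbb E[(k-J)g(k-J-1)]$ gives
$$
\mathbb EH=\frac1{C-1}\,\mathbb E\frac{k-J}{1+\theta(k-J-1)}\le\frac{\min\{k,1/\theta\}}{C-1}\le2\min\{k/C,\nu\}.
$$
Hence $q\le\min\{1,\mathbb EH\}\le2\omega$. Finally, $L^*-L_1=\mathbb E\log(1+H)\le\log(1+\mathbb EH)$. This is at most $2\omega$ if $\omega<1$, and at most $\log(1+2\nu)\le\Lambda$ if $\omega=1$. ∎

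### A.2 Two Lower Bounds on the Loss of an Anchor

Draw $(x_i,x_i^-)$, $i=1,\dots,k$, as independent copies of $(x,x^+)$. The negatives $x_i^-$ then have the correct law. We call $x_i$ the *parent* of $x_i^-$ and let $y_i$ be the parent's label. Note that $w(S)=\mathbb E[f(x_i^-)\mid x_i\in S]$.

For a fixed anchor $x$, define $X_i$, $u_i$ and $\mathcal L(x)$ by
$$
X_i=e^{f(x)^\top(f(x_i^-)-\bar f(x))}=\theta_ie^{u_i},\qquad
\mathcal L(x)=\mathbb E\log\Big(1+\sum_iX_i\Big).
$$
As in Wang et al. (2026), convexity in the positive representation gives $L_{\rm con}(f)\ge\mathbb E\,\mathcal L(x)$.

When $y_i\ne y$, we have
$$
u_i=A(x)+f(x)^\top f(x_i^-)+\frac{R^2}{C-1}.\tag{2}
$$
Let $\bar\mu=\mathbb Ef$. Since $\mathbb E[f(x_i^-)\mid y_i\ne y]=a\bar\mu-w(\mathcal X_y)/(C-1)$,
$$
d(x):=\mathbb E[u_i\mid y_i\ne y]\ \ge\ A(x)+a\,f(x)^\top\bar\mu .\tag{3}
$$

The first lemma detects classification errors. Fix $0\le T\le R^2/2$ and sets $S_c\subseteq\mathcal X_c$ with $\mathcal D^c(S_c)\ge1/2$. For $S\subseteq\mathcal X_y$ of positive probability, call $x$ *$S$-confusable* if
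$$
f(x)^\top w(S_c)\ge f(x)^\top w(S)-T\quad\text{for some }c\ne y.
$$
Let $\mathcal L_S(x)$ be the value of $\mathcal L(x)$ when each parent with $y_i=y$ is drawn from $\mathcal D$ conditioned on $S$.

**Lemma 7.** *Let $u=f(x)^\top(w(S)-\bar f(x))$. For a universal constant $c_0>0$,*
$$
\mathcal L_S(x)\ge L^*+aq'f(x)^\top\bar\mu+qu+c_0\,\omega e^{-T}\,\mathbb I[x\text{ is }S\text{-confusable}].
$$

*Proof.* Group the negatives according to whether $y_i=y$. If $x$ is confusable, fix a witness $c$ and put the $I$ negatives with parents in $S_c$ in a third group. By Jensen's inequality we may replace each $u_i$ by its conditional mean given its group. Then $u_i=u$ when $y_i=y$, and $u_i\ge u+aR^2-T$ in the third group.

Set $\theta_0=1$, $u_0=0$, $\phi(t)=e^t-1-t\ge0$, and $\bar u=\log\big(N^{-1}\sum_{i=0}^k\theta_ie^{u_i}\big)$. Since $\sum_i\theta_ie^{u_i-\bar u}=N$,
$$
\bar u=\frac1N\sum_{i=0}^k\theta_iu_i+\frac\Sigma N,\qquad \Sigma=\sum_{i=0}^k\theta_i\phi(u_i-\bar u).
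$$
Taking expectations gives $\mathcal L_S(x)\ge L^*+qu+q'd(x)+\mathbb E[\Sigma/N]$. By (3), it remains to prove that $\mathbb E[\Sigma/N]\gtrsim\omega e^{-T}$ for a confusable anchor.

Put $t=u-\bar u$. Index $0$ contributes $\phi(t-u)$ to $\Sigma$, and the indices with $y_i=y$ contribute $J\phi(t)$.

- Suppose $t\ge-1/4$. In the third group, $u_i-\bar u\ge aR^2-T-1/4\ge1/4$. As $\phi(z)\gtrsim e^z$ for $z\ge1/4$, this group contributes $\gtrsim e^{-T}I$. If also $u<-1/8$ and $J\ge1$, then $\max\{|t|,|t-u|\}\ge1/16$, so $\phi(t-u)+J\phi(t)\gtrsim1$.
- Suppose $t<-1/4$. Then $J\phi(t)\gtrsim J$. If also $u\ge-1/8$, then $\phi(t-u)\gtrsim1$.

It follows that $\Sigma\gtrsim e^{-T}\min\{Y,1+Z\}$, where $(Y,Z)=(I,J)$ if $u\ge-1/8$ and $(Y,Z)=(J,I)$ otherwise. This choice does not depend on the negatives.

The multinomial counts $Y,Z$ have cell probabilities in $[1/(2C),1/C]$. Let $Y',Z'$ be the corresponding counts among indices $2,\dots,k$. Then $\mathbb E[Y'/(1+Z')]$ is at most the ratio of the cell probabilities, hence at most $2$. Use $\min\{Y,1+Z\}\ge Y/(1+\frac Y{1+Z})$, exchangeability, and convexity of $(\alpha,\beta)\mapsto1/(\alpha\beta)$ to obtain
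$$
\mathbb E\frac{\min\{Y,1+Z\}}N\ \ge\ \frac k{2C}\,\mathbb E\frac1{\big(1+\frac{1+Y'}{1+Z'}\big)N'}\ \ge\ \frac k{8C\,\mathbb EN'}\ \ge\ \frac\omega{32}.\qquad∎
$$

The second lemma limits what an anchor can gain by escaping its own class. Define
$$
\Psi(x)=\mathbb E\log\Big(1+\sum_{i:\,y_i\ne y}X_i\Big).
$$

**Lemma 8.** *If $\Lambda\le R^2/4$, there is a function $\iota\ge0$ with $q\,\mathbb E\iota(x)\le aq'\|\bar\mu\|^2$ such that*
$$
\Psi(x)\ge L^*+aq'f(x)^\top\bar\mu+q\big(A(x)-\iota(x)-11\Lambda\big).
$$

*Proof.* Put $\pi=e^{-\Lambda}\le\min\{1/e,1/\nu\}$. The hypothesis gives $R^2\ge4$ and $\theta e^{2\Lambda}\le e^{-R^2/2}$. Since $1/C\le\bar\theta\le\theta e^{\Lambda-1}$,
$$
\frac{4\bar\theta}\pi\le1,\qquad \log\frac{4\bar\theta}{\pi\theta}\le2\Lambda+0.4,\qquad \frac{2R^2}{\pi C}\le8e^{-3}\le0.4.\tag{4}
$$

*Step 1: a bound from any sufficiently likely group of negatives.* Consider an event that is determined independently and identically for each negative, implies $y_i\ne y$, and has probability $\rho\ge\pi/2$. Let $U$ be the conditional mean of $u_i$ on it. We claim that
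$$
\Psi(x)\ge L^*+\bar q\,(U-2\Lambda-0.4).\tag{5}
$$
Let $B\sim\mathrm{Bin}(k,\rho)$, $z=2\bar\theta/\rho\le1$ and $\psi(\xi)=\mathbb E\log(1+ze^\xi B)$. Dropping the other negatives and applying Jensen's inequality gives $\Psi(x)\ge\psi(U-\log(z/\theta))$. By (4), it suffices to prove $\psi(\xi)\ge L^*+\bar q\xi$ for all $\xi$.

For $\xi\le0$, the variable $W=ze^\xi B$ has mean $m=2k\bar\theta e^\xi$, and $\mathbb EW^2\le m+m^2$. By Cauchy–Schwarz,
$$
\mathbb E\frac W{1+W}\ge\frac{m^2}{\mathbb E[W(1+W)]}\ge\frac m{2+m}.\tag{6}
$$
Two applications of Jensen's inequality, followed by the tangent bound at $\xi=0$, yield
$$
\psi(\xi)\ge-\log\mathbb E\frac1{1+W}\ge\log(1+k\bar\theta e^\xi)\ge\mathbb E\log\big(1+(N-1)e^\xi\big)\ge L^*+\bar q\xi .
$$
Moreover, (6) gives $\psi'(0)\ge k\bar\theta/(1+k\bar\theta)\ge\bar q$. Convexity of $\psi$ extends the bound to $\xi>0$, proving (5).

*Step 2: choosing the group.* Among measurable functions $\chi$ with values in $[\pi,1]$, choose one minimizing the norm of $v=\mathbb E[\chi f]$. The attainable vectors form a compact convex set, so a minimizer exists. Let $h(x)=f(x)^\top v$. First-order optimality against $\pi+(1-\pi)\mathbb I[h<0]$ gives
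$$
(1-\pi)\,\mathbb Eh_-\le\pi\,\bar\mu^\top v-\|v\|^2\le\pi^2\|\bar\mu\|^2/4 .
$$
Thus $\iota=2h_-/\pi$ satisfies $\mathbb E\iota\le\pi\|\bar\mu\|^2$. By Lemma 6, $q\,\mathbb E\iota\le aq'\|\bar\mu\|^2$.

Mark negative $i$ with probability $\chi(x_i^-)$. The event that it is marked and $y_i\ne y$ has probability at least $\pi/2$. The integral of $f(x)^\top f(x_i^-)$ over this event is at least $h(x)-R^2/C$. By (2) and (4), the conditional mean of $u_i$ on it is at least $A-\iota-0.4$.

Step 1 also applies to the event $y_i\ne y$. Taking the better of the two events, (5) holds with a number
$$
U\ge\max\{d,\ A-\iota-0.4\}.
$$

*Step 3: matching the coefficient of $d$.* The tangent bound at $u_i=0$ gives
$$
\Psi(x)\ge L_1+q_1d,\qquad q_1=\mathbb E\Big[1-\frac1{N-J}\Big]\in[q',\bar q].
$$
Average this bound and (5) with weights $q'/\bar q$ and $q/\bar q$. Writing $q_2=q'q_1/\bar q$, we get
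$$
\Psi(x)\ge L^*-2\omega\Lambda+q_2d+qU-q(2\Lambda+0.4).
$$
Here $q'-q_2=q'(\bar q-q_1)/\bar q\in[0,q]$. Hence $q_3=q-(q'-q_2)$ lies in $[0,q]$, and $q'+q_3\ge q$. Using $U\ge d$, then (3) and $A\ge0$,
$$
q_2d+qU\ \ge\ q'd+q_3U\ \ge\ aq'f(x)^\top\bar\mu+q(A-\iota-0.4).
$$
Since $2\omega\le8q$ and $\Lambda\ge1$, the lemma follows. ∎

### A.3 Proofs of Theorem 2 and Theorem 5(i), (iii)

Let $G=\bigcup_cG_c$, $p_c=1-\mathcal D^c(G_c)$ and $\bar p=\mathbb P[x\notin G]$. Put $\beta(x)=(1-p_y)\mathbb I[x\in G]$, so that $\mathbb E[1-\beta]\le2\bar p$.

The representation
$$
\mathbb E\log\Big(1+\sum_iX_i\Big)=\int_0^\infty\Big(1-\big(\mathbb Ee^{-tX_1}\big)^k\Big)\frac{e^{-t}}t\,dt
$$
shows that the left side is concave in the law of $X_1$. This law is a mixture, with weights $1-p_y$ and $p_y$, of the laws obtained by drawing class-$y$ parents from $G_y$ and from $\mathcal X_y\setminus G_y$. Discarding class-$y$ negatives can only lower the loss. Therefore
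$$
\mathcal L(x)\ge\beta(x)\,\mathcal L_{G_y}(x)+(1-\beta(x))\,\Psi(x),\tag{7}
$$
where a term of weight zero is omitted.

If $\Lambda>R^2/4$, then $r>3R$ and $A+r\Delta\le2R^2+2Rr<r^2$. In that case $\beta\equiv1$ and Lemma 8 is not needed.

Let $F$ be the set of $G_y$-confusable anchors with $\beta\ge1/2$, and let $u(x)=f(x)^\top(w(G_y)-\bar f(x))$. Insert Lemmas 7 and 8 into (7) and average over $x$. The terms containing $\bar\mu$ and $\iota$ have a nonnegative sum, so
$$
\epsilon(f)\ge\frac{c_0}2\,\omega e^{-T}\,\mathbb P[F]+q\Big(\mathbb E[\beta u]+\mathbb E[A\,\mathbb I_{x\notin G}]-22\Lambda\bar p\Big).\tag{8}
$$
By the definition of $G$,
$$
\mathbb E[A\,\mathbb I_{x\notin G}]\ge36\Lambda\bar p-r\,\mathbb E[\Delta\,\mathbb I_{x\notin G}].
$$
Next, $\|f-\bar f\|^2\le2A$. On $G_c$ we therefore have
$$
\|f-\mu_c\|\le\sqrt{2A}+\Delta\le r/2+A/r+\Delta\le3r/2.
$$
With $\tilde\mu_c=\mathbb E[f\mid G_c]$, this gives $\|f-\tilde\mu_c\|\le3r$ on $G_c$, and
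$$
\mathbb E[u\mid G_c]=-\mathbb E\big[(f-\tilde\mu_c)^\top(\bar f-\mu_c)\mid G_c\big]\ge-3r\,\mathbb E[\Delta\mid G_c].
$$
Since $\beta$ is constant on $G_c$, we get $\mathbb E[\beta u]\ge-3r\,\mathbb E[\Delta\,\mathbb I_{x\in G}]$. Substituting into (8),
$$
\frac{c_0}2\,\omega e^{-T}\,\mathbb P[F]+14q\Lambda\bar p\ \le\ \epsilon(f)+18q\sqrt\Lambda\;\mathrm{Disc}(f).
$$
Write $b=\epsilon(f)/\omega+\sqrt\Lambda\,\mathrm{Disc}(f)$. As $q\asymp\omega$,
$$
\mathbb P[F]\lesssim e^Tb,\qquad \mathbb P[\beta<1/2]\le4\bar p\lesssim b.\tag{9}
$$

*Theorem 2.* Take $T=0$, and let $S_c$ be the set that defines $w_c$ in Definition 1. A misclassified anchor with $\beta\ge1/2$ has $w_y=w(G_y)$, and so lies in $F$. Apply (9). ∎

*Theorem 5(i).* Take $S_c=\mathcal X_c$. Label consistency gives $w(S_c)=\mu_c$. Let $\delta_c=\mathbb E_{\mathcal D^c}\Delta$. If $p_c\le1/2$, then $\|w(G_c)-\mu_c\|\le2\delta_c$. Thus an anchor misclassified by the mean classifier lies in $F$, has $\beta<1/2$, or has $2R\delta_y>T$. The last event has probability at most $2R\,\mathrm{Disc}(f)/T$, so (9) gives the first claim.

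For the second claim, take $T=\frac14\log(2+s)$. Since $1/3\le s\le R^2$, this choice is admissible, and $e^T\sqrt\Lambda=R(2+s)^{1/4}s^{-1/2}\lesssim R/\log(2+s)$. ∎

*Theorem 5(iii).* Let each negative be its own parent, and read $w(S)$ as $\mathbb E[f\mid S]$. Equations (2) and (3) and Lemma 7 hold with the same proofs, which use nothing about the marginal of $x^+$. Take $S=\mathcal X_y$, $S_c=\mathcal X_c$ and $T=0$. Then $u\ge-R\Delta(x)$, and averaging Lemma 7 gives $c_0\,\omega\,\mathrm{err}_{\rm mean}(f)\le\epsilon(f)+qR\,\mathrm{Disc}(f)$. ∎

### A.4 A Template for the Examples

Arrange $2n$ classes in $n$ pairs. Every other class $c$ is a single point represented by $R\eta_c$. From now on, $y_i$ is the label of the negative itself, and $X_i=e^{f(x)^\top(f(x_i^-)-f(x^+))}$.

Condition on the anchor belonging to a paired class. Let $M_1$ be the mean of $X_1$ given that the negative is in the same class, and $M_2$ its mean given that the negative is in the partner class. Suppose that, for some $\kappa\ge0$, we have $X_1\le\theta+\kappa/C$ in all other cases where the anchor or the negative belongs to a paired class.

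**Lemma 9.** *Under these conditions,*
$$
L_{\rm con}(f)-L^*\le\frac{2nq}C\,\big(M_1-1+2M_2+4\kappa\big).\tag{10}
$$

*Proof.* Concavity of the logarithm gives $L_{\rm con}(f)-L^*\le k\,\mathbb E[(X_1-\theta_1)/N]$. The variable $N'$ is independent of $(x,x^+,x_1^-)$. We have $N=N'$ if $y_1=y$, and $N\ge N'/2$ otherwise. Since $k\,\mathbb E[1/N']=Cq$,
$$
L_{\rm con}(f)-L^*\le q\,\mathbb E[X_1-1\mid y_1=y]+2Cq\,\mathbb E\big[(X_1-\theta)_+\mathbb I_{y_1\ne y}\big].
$$
The partner case has probability $2n/C^2$. The other cases involving a paired class have total probability at most $4n/C$, and $X_1=\theta_1$ when neither class is paired. ∎

**The Nuisance Block.** Given $0<t\le V$, we may give the points of paired classes an independent uniform coordinate $g\in\{\pm m^{-1/2}\}^m$ and append $\sqrt V g$ to $f$. The positive $g^+$ flips each sign independently with probability $(1-\lambda)/2$, where $\lambda=t/V$. Then $\mathbb E[g^+\mid g]=\lambda g$, so this block of $\bar f-\mu_y$ has norm $t/\sqrt V$.

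As $m\to\infty$, the block's contribution converges in probability to $t$ in the positive logit and to $0$ in each negative logit. We compute $M_1,M_2,\kappa$ with these limiting values. By bounded convergence, if the right side of (10) is then negative, we have $\epsilon(f)=0$ for some finite $m$. The choice $t=V=0$ means that the block is omitted.

### A.5 Proofs of Theorem 3 and Corollary 4

Put $\ell=\log(1+\nu)\le2R^2$ and $T=\log(1/\sigma)\le\gamma\ell$. Give each pair $(c,c')$ two private orthonormal coordinates $e_c,e_{c'}$. A point with label $y\in\{c,c'\}$ carries $z=e_c+e_{c'}$ with probability $\sigma$, and $z=e_y$ otherwise. Its positive keeps $y$ and redraws $z$ independently. On both classes of the pair, set
$$
f=\big(R_1\eta_c,\ \sqrt T\,z,\ \sqrt V\,g\big),\qquad R_1^2=R^2-V-2T .
$$
Given $z=e_c+e_{c'}$, the label is uniform on the pair and independent of $f$. Hence $\mathrm{err}_{\rm any}(f)\ge p$.

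Since $z^\top z^+\ge1$ and $e^T=1/\sigma$,
$$
M_1\le e^{-t}(1+\sigma),\qquad M_2\le e^{-t}\big(e^{-T}+2\sigma+\s^{}igma^2e^T\big)=4\sigma e^{-t}.
$$
We will choose $t\le V\le t+\gamma\ell$. In the remaining cases of Lemma 9, the negative logit is at most $-R_1^2/(C-1)$ and the positive logit is at least $R_1^2+T+t$. Thus $X_1\le\theta e^{t/(C-1)}(1+\nu)^{5\gamma}$, and we may take
$$
\kappa=e^{t/(C-1)}\,\frac{(1+\nu)^{5\gamma}-1}{\nu}+C\theta\big(e^{t/(C-1)}-1\big)\ \le\ 6\gamma\sigma e^t+2\theta(e^t-1).
$$
The inequality uses $1/\sigma\le(1+\nu)^\gamma$, the bound $(1+\nu)^{6\gamma}-1\le6\gamma\nu$, and convexity of the exponential.

*(i)* Take $t=V=0$. Then $\mathrm{Disc}(f)=0$, and the bracket in (10) is at most $10\sigma$. Hence $\epsilon(f)\le20qp\le40\omega p$.

*(ii)* First suppose $R\ge3$. Take $t=\log(1+18\sigma)$ and $V=t+\gamma\ell$. Then $V+2T\le3+6\gamma R^2\le R^2$, so the construction is valid. Since $e^t\le19$ and $\theta\le e^{-9}$, we have $\kappa\le\sigma/16$. The bracket in (10) is at most
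$$
\frac{1+9\sigma}{1+18\sigma}-1+\frac\sigma4\le-\frac{9\sigma}{19}+\frac\sigma4<0 .
$$
Also, $V\ge\log(e^{\gamma\ell}+18)\gtrsim\Lambda$. Therefore $\mathrm{Disc}(f)=\frac{2n}C\cdot\frac t{\sqrt V}\lesssim p/\sqrt\Lambda$.

If $R<3$, then $\Lambda\asymp1$ and $\sigma\asymp1$, and a simpler example suffices. Give each point of a pair a coordinate $j$ that is uniform on the pair and independent of its label. Put $f=R\eta_j$ and $x^+=x$. Then $L_{\rm con}(f)=L^*$, $\mathrm{Disc}(f)\le2nR/C$, and $\mathrm{err}_{\rm any}(f)=n/C\ge p$.

*(iii)* Start from (ii) with $\sigma=1$ and $n=\lfloor C/2\rfloor$. The representation ignores the bit that selects the label within a pair. Let the positive redraw this bit independently. The loss is unchanged, so it is still at most $L^*$.

The data space is finite, so a global minimizer exists by compactness of the set of Gram matrices. The bits of the $k+2$ sampled points are independent, and InfoNCE is convex in each representation separately. Averaging over the bit therefore gives a global minimizer $f^*$ that ignores it. We have $\epsilon(f^*)=0$ and $\mathrm{err}_{\rm any}(f^*)\ge\lfloor C/2\rfloor/C\ge1/3$.

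For $R<3$, the bound $\mathrm{Disc}(f^*)\le2R$ finishes the proof. For $R\ge3$, let $v=\mathbb E\|f^*-\mu_y\|^2$, where $\mu_y$ now denotes a class mean of $f^*$. On functions of mean zero, the sign-flipping operator has eigenvalues $\lambda,\lambda^2,\dots,\lambda^m$ (O'Donnell, 2014). Hence
$$
\mathrm{Disc}(f^*)\le\lambda\sqrt v,\qquad \mathbb E\big[f^*(x)^\top f^*(x^+)\big]\le R^2-(1-\lambda)v .
$$
The mean negative logit is $\|\mathbb Ef^*\|^2\ge0$, so Jensen's inequality gives
$$
\log\big(1+ke^{(1-\lambda)v-R^2}\big)\le L_{\rm con}(f^*)\le L^*\le\log(1+k\bar\theta)\le\log\big(1+ke^{\ell-R^2}\big).
$$
Thus $(1-\lambda)v\le\ell$. Since $1-\lambda=\gamma\ell/V$, we obtain $v\le V/\gamma$ and $\mathrm{Disc}(f^*)\le t/\sqrt{\gamma V}\lesssim1/\sqrt\Lambda$. ∎

*Corollary 4.* The upper bound is Theorem 2. For the lower bound, one of $\epsilon/\omega$ and $\sqrt\Lambda\delta$ is at least $b/2$. The values of $p$ allowed in Theorem 3 run from $(1+\nu)^{-\gamma}/C$ to at least $1/3$, with no multiplicative gap larger than two. For large enough $K$, we can therefore choose $p\asymp\min\{1,b\}$ so that instance (i) or (ii) meets both constraints. ∎

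### A.6 Proof of Theorem 5(ii)

Let $s_0$ be a large universal constant. If $s\le s_0$, use Theorem 3(ii) with $\sigma=1$. Otherwise $R^2>s_0$, and $C\ge3$ because $C=2$ forces $\Lambda\ge2R^2$. Choose
$$
(T,t,V)=\begin{cases}(2\log R,\ 0,\ 0),&\Lambda\le R,\\[2pt] \big(\tfrac12\log s,\ 6/\sqrt s,\ \Lambda/4\big),&\Lambda>R.\end{cases}
$$
Put $R_1^2=R^2-V\ge R^2/2$ and $\xi=2T/R_1^2$. In both cases $1\le T\le2\log s$. For large $s_0$, we have $t\le\min\{1,V\}$, and $\xi$ is as small as we wish.

For each pair $(c,c')$, choose a unit vector $z$ on the shorter arc from $\eta_{c'}$ to $\eta_c$ with
$$
R_1^2\,z^\top\eta_{c'}=R_1^2-T.
$$
Since $z$ is close to $\eta_{c'}$, we have $z^\top\eta_c<1/2$. Moreover, $z$ is a nonnegative combination of $\eta_c$ and $\eta_{c'}$ whose coefficients sum to at least one. Its inner products with the unit vectors of all other pairs and unpaired classes are therefore at most $-1/(C-1)$.

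On class $c'$, set $\zeta=\eta_{c'}$. On class $c$, set $\zeta=z$ with probability $1-\xi$ and $\zeta=\eta_c$ with probability $\xi$. Positives keep the label and $\zeta$, and $f=(R_1\zeta,\sqrt Vg)$. At a point with $\zeta=z$,
$$
f^\top\mu_c<R_1^2(1-\xi/2)=R_1^2-T=f^\top\mu_{c'} .
$$
Thus $\mathrm{err}_{\rm mean}(f)\ge(1-\xi)n/C\ge3n/(4C)$. The nuisance block, when present, has $t/\sqrt V=12/R$, so
$$
\mathrm{Disc}(f)\le\frac nC\Big(4\xi R+\frac{24}R\Big)\lesssim\frac nC\cdot\frac{\log(2+s)}R .
$$

It remains to check the loss. Two independent points of class $c$ have different values of $\zeta$ with probability $2\xi(1-\xi)$. Averaging over the two classes of a pair,
$$
M_1\le e^{-t}\Big(1-\xi(1-\xi)\big(1-e^{-R_1^2/2}\big)\Big)\le e^{-t}(1-\xi/2).
$$
Also $M_2\le e^{-T}$, and we may take $\kappa=(e^{aV}-1)/\nu$.

If $\Lambda\le R$, the bracket in (10) is at most $(2-2\log R)/R^2<0$. If $\Lambda>R$, then $\kappa\lesssim e^{-\Lambda/2}\le e^{-R/2}$, and the bracket is at most
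$$
-\frac t2+\frac2{\sqrt s}+4\kappa\le-\frac1R+O(e^{-R/2})<0 .
$$
In both cases $\epsilon(f)=0$. ∎
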